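# Decentralized Low-Rank Fine-Tuning with a Full-Gradient Guarantee at the Optimal Stochastic Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-Rank Adaptation (LoRA) lets the clients of a peer-to-peer network fine-tune a large model while exchanging only thin matrices. The convergence theorem for `Dec-LoRA` bounds the squared gradient with respect to the two factors by $O(T^{-1/2})$, assuming bounded gradients and bounded factors. However, this gradient can vanish at adapters that one projected gradient step would improve by a constant. We introduce `Dec-ProLoRA`, which sends messages of LoRA size and controls the *projected-gradient gap*: the squared norm of the full gradient, minus the part that the rank constraint blocks. For an $L$-smooth loss with initial suboptimality $\Delta$ and noise variance $\sigma^2$, the gap at curvature $(1+\delta)L$ after $T$ rounds is

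$$O\Big(\sigma\sqrt{\tfrac{L\Delta}{\delta nKT}}+\tfrac{L\Delta D\log(2d_1)}{\delta T}\Big).$$

Here $n$ clients on a graph of diameter $D$ each compute $K$ gradients per round, and the weight matrix has $d_1$ rows. No bound on gradients, factors or data heterogeneity is needed. We prove that the first term is optimal in every parameter, including $\delta$, and that the second is optimal up to the factor $\log(2d_1)/\delta$. The upper bound rests on a new inequality for warm-started subspace iteration that needs no singular value gap.

## 1 Introduction

Large language models are usually adapted to new tasks by training a small number of added parameters. LoRA [2] adds a product $BA$ of two thin matrices to a frozen weight matrix. When private data are spread over many clients and there is no server, thin matrices are also what the clients can afford to exchange.

Ghiasvand, Alizadeh and Pedarsani [1] proposed `Dec-LoRA` for this setting. Their main theorem bounds the squared factor gradient by $O(T^{-1/2})$. It assumes bounded stochastic gradients and bounded factors, and its rate does not improve with the number of clients or local updates. Saadati et al. [3] obtained a linear speedup under similar assumptions. On one machine, Mu and Klabjan [4] and Wang, Liu and Lui [5] removed the boundedness assumptions at slower rates.

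All of these results measure the factor gradient, which is zero at $A=B=0$ for every loss. The authors of [1] identify the gradient with respect to the weight matrix as the natural target, and adopt the factor gradient because it is tractable. A rank-$r$ adapter cannot in general make the full gradient vanish. We determine how much of it can be controlled, and how fast.

Our contributions are as follows. **(1)** We propose `Dec-ProLoRA` and prove that it drives the projected-gradient gap to zero at the rate $(nKT)^{-1/2}$, under arbitrary heterogeneity and without bounded gradients or factors. When the factors are bounded as in [1], the same rate follows for the metric of [1]. **(2)** We prove that subspace iteration, started from the current adapter and $r$ random directions, competes with every rank-$r$ matrix up to a small multiple of its squared distance from that adapter. This is what allows messages of LoRA size. **(3)** We prove lower bounds for all randomized algorithms on every connected graph. They match our stochastic term, and they show that the smoothness constant is the exact curvature threshold above which the gap can be driven to zero in our problem class.

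## 2 Preliminaries

### 2.1 Low-Rank Adaptation

LoRA replaces a pre-trained matrix $W_0\in\mathbb R^{d_1\times d_2}$ by $W_0+BA$, where $B\in\mathbb R^{d_1\times r}$, $A\in\mathbb R^{r\times d_2}$ and $1\le r\le\min(d_1,d_2)$. We absorb $W_0$ into the loss and call $W=BA$ the adapter. Adapters range over
$$\mathcal M_r=\{W:\operatorname{rank}W\le r\}.$$

### 2.2 Decentralized Fine-Tuning via LoRA

There are $n\ge2$ clients on an undirected graph. Client $i$ holds a differentiable loss $f_i$, and the common problem is
$$\min_{W\in\mathcal M_r} f(W),\qquad f=\frac1n\sum_{i=1}^n f_i .$$
In one *round*, each client evaluates at most $K$ stochastic gradients $\tilde\nabla f_i$ and then sends one message to each neighbor. The budget is $T$ rounds.

### 2.3 Notation

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\sigma_j(X)$ for the $j$-th largest singular value. The rank-$r$ truncated SVD of $X$ is $[X]_r$. The columns of $\operatorname{orth}(X)$ form an orthonormal basis of the range of $X$. Both are computed by fixed deterministic rules. The orthogonal projector onto a subspace $\mathcal U$ is $P_{\mathcal U}$. We set $N=nKT$.

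## 3 Proposed Algorithm

`Dec-ProLoRA` (decentralized projected LoRA) runs in $S$ stages. At the start of stage $s$, all clients hold the same adapter $W^{(s)}=B^{(s)}A^{(s)}$. Any common start is allowed, including the standard $B^{(0)}=0$.

Client $i$ draws $b$ fresh samples. Let $\hat G_i$ be the average of their gradients at $W^{(s)}$, and put
$$Y=W^{(s)}-\frac{\eta}{n}\sum_{i=1}^n\hat G_i .$$
No client forms $Y$. Using a common seed, the clients draw a fresh standard Gaussian matrix $\Omega\in\mathbb R^{d_1\times r}$ and compute
$$U\leftarrow\operatorname{orth}([B^{(s)},\Omega]);\qquad q\text{ times: }\ V\leftarrow\operatorname{orth}(Y^\top U),\ \ U\leftarrow\operatorname{orth}(YV). \tag{1}$$
The next adapter, stored in factored form, is
$$W^{(s+1)}=U\,[U^\top Y]_r . \tag{2}$$

A stage uses $p=2q+1$ products with $Y$ or $Y^\top$. Each requires the network average of the thin matrices $\hat G_iV$ or $\hat G_i^\top U$. We let $\tau$ be the number of rounds used for one exact average. On a graph of diameter $D$, messages between neighbors achieve $\tau\le2D$ (Appendix C).

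There are two ways to compute the local products, and we let $\nu$ count the gradient evaluations per sample.

- **Buffered ($\nu=1$).** The client accumulates $\hat G_i$ in one local $d_1\times d_2$ buffer.
- **Replayed ($\nu=p$).** The client revisits the same samples for each product. The products $\hat G_iV$ and $U^\top\hat G_i$ are ordinary LoRA gradients: append $V^\top$ to $A$, or $U$ to $B$, pad the other factor with zeros, and differentiate in the zero block. The optimizer then stores $O((d_1+d_2)r)$ numbers.

In both cases a stage takes $p\tau+\nu b/K$ rounds when $K$ divides $b$. Appendix A gives the pipeline.

## 4 Convergence Analysis

We first describe the metric. For $W\in\mathcal M_r$, $G=\nabla f(W)$ and $M>0$, the *projected-gradient gap* at curvature $M$ is
$$\Gamma_M(W)=2M\max_{X\in\mathcal M_r}\Big\{-\langle G,X-W\rangle-\frac M2\|X-W\|^2\Big\}. \tag{3}$$
We call the expression in braces the *gain* of $X$. This quantity is the rank-constrained case of the measure in the proximal PL condition [6], and it is a multiple of the forward-backward envelope gap [7]. Completing the square and applying the Eckart–Young theorem gives
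$$\Gamma_M(W)=\|\nabla f(W)\|^2-\sum_{j>r}\sigma_j\big(MW-\nabla f(W)\big)^2. \tag{4}$$
Since our clients share one adapter, the first term is the full-gradient metric sought in [1]. The second is the part blocked by the rank constraint, and it vanishes when $r=\min(d_1,d_2)$.

**Lemma 4.1.** *Let $W=BA\in\mathcal M_r$, $G=\nabla f(W)$ and $\Gamma=\Gamma_M(W)$.*

*(a) $\|\nabla_Af(BA)\|^2+\|\nabla_Bf(BA)\|^2\le(\|A\|_2^2+\|B\|_2^2)\,\Gamma$.*

*(b) $\|G\|_2\le M\sigma_r(W)+3\sqrt\Gamma$.*

*(c) Let $X$ have rank $k\ge1$, and suppose that $f(X)\ge f(W)+\langle G,X-W\rangle+\frac\mu2\|X-W\|^2$ with $\mu>0$. If $r\ge k(1+16M^2/\mu^2)$, then $f(W)-f(X)\le6k\Gamma/\mu$.*

*(d) $\Gamma/(2M)$ is the minimum of $g(W)-\inf_{\mathcal M_r}g$ over all $M$-smooth $g$ with $\nabla g(W)=G$.*

Parts (b) and (c) are approximate versions of known facts about fixed points of projected gradient descent [12]. By (b), a small gap means that the full gradient is small in spectral norm unless all $r$ directions of the adapter are in substantial use. By (d), $\Gamma_L/(2L)$ is all the suboptimality that the full gradient at $W$ can prove for an $L$-smooth loss.

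The gap is strictly stronger than factor or tangent-space stationarity. Take $f(W)=\frac L2\|W-\operatorname{diag}(\epsilon I_r,1)\|^2$ and $W=\operatorname{diag}(\epsilon I_r,0)$, with $0<\epsilon\le1/4$. The gradient is orthogonal to the tangent space of $\mathcal M_r$, and both factor gradients vanish. Yet $\Gamma_{2L}(W)=L^2(1-4\epsilon^2)\ge3L^2/4$.

We use three assumptions.

**Assumption 4.2.** The average loss $f$ is $L$-smooth, and $f(W^{(0)})-\inf_{\mathcal M_r}f\le\Delta$, where $L,\Delta>0$.

**Assumption 4.3.** Samples are independent across clients and draws. For all $i$ and $W$,
$$\mathbb E\tilde\nabla f_i(W)=\nabla f_i(W),\qquad \mathbb E\|\tilde\nabla f_i(W)-\nabla f_i(W)\|^2\le\sigma^2.$$

**Assumption 4.4.** The graph is connected, with diameter $D$.

**Remark 4.5.** For a loss bounded below, the assumptions of [1] imply ours. We do not bound the gradients, the factors, or the differences between the $f_i$.

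The main tool is the following lemma. It holds for any matrix $Y$.

**Lemma 4.6.** *Fix $Y$, $W=BA$ and $\delta\in(0,1]$, and let*
$$q=\Big\lceil\frac5\delta\ln\big(8r^2\sqrt{d_1}\big)\Big\rceil. \tag{5}$$
*Let $Z$ be the result of (1)–(2), started from $B$. Then $\|Y-Z\|\le\|Y-W\|$ always. With probability at least $1/2$ over $\Omega$,*
$$\|Y-Z\|^2\le\|Y-X\|^2+\frac\delta4\|X-W\|^2\qquad\text{for all }X\in\mathcal M_r. \tag{6}$$

The error in (6) involves neither a singular value gap nor the tail $\|Y-[Y]_r\|$. This matters because the tail need not vanish, even at a global minimizer over $\mathcal M_r$. We now state the main result.

**Theorem 4.7.** *Let Assumptions 4.2–4.4 hold, and let $\delta\in(0,1]$. Take $q$ from (5) and set*
$$\eta=\frac1{(1+\delta/3)L},\quad S_*=\min\Big\{\frac T{2p\tau},\ \frac1{2\sigma}\sqrt{\frac{\delta NL\Delta}\nu}\Big\},\quad S=\lfloor S_*\rfloor,\quad b=K\Big\lfloor\frac T{2\nu S}\Big\rfloor .$$
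*Let $\hat W$ be drawn uniformly from $W^{(0)},\dots,W^{(S-1)}$, with $\hat W=W^{(0)}$ if $S=0$. Then `Dec-ProLoRA` uses at most $T$ rounds, every client holds $\hat W$, and*
$$\mathbb E\,\Gamma_{(1+\delta)L}(\hat W)\le80\,\sigma\sqrt{\frac{\nu L\Delta}{\delta nKT}}+\frac{32\,p\tau L\Delta}T. \tag{7}$$
*Here $p=O(\log(2d_1)/\delta)$, and one can take $\tau\le2D$.*

**Remark 4.8.** Take $\delta=\nu=1$. Suppose, as in [1], that the factors have norms at most $C_A$ and $C_B$ along the run. Suppose also that the graph carries a mixing matrix whose second largest eigenvalue magnitude is $\beta<1$. Then Lemma 4.1(a) and Appendix C bound the metric of [1] by
$$O\Big((C_A^2+C_B^2)\Big[\sigma\sqrt{\frac{L\Delta}{nKT}}+\frac{L\Delta\log(2d_1)\log(2n)}{T\sqrt{1-\beta}}\Big]\Big).$$
The leading rate improves from $T^{-1/2}$ to $(nKT)^{-1/2}$. Up to logarithms, the network factor improves from the $(1-\beta)^{-2}$ of [1, 3] to $(1-\beta)^{-1/2}$. Without noise, the rate is $1/T$.

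If the initial suboptimality is bounded over all matrices, we can also reach curvature exactly $L$, at a slower rate.

**Corollary 4.9.** *Suppose in addition that $f(W^{(0)})-\inf_{\mathbb R^{d_1\times d_2}}f\le\Delta$. For a suitable $\delta$, the buffered algorithm satisfies*
$$\mathbb E\,\Gamma_L(\hat W)=O\Big(\Big(\frac{\sigma^2L^2\Delta^2}{nKT}\Big)^{1/3}+L\Delta\sqrt{\frac{\tau\log(2d_1)}T}\Big).$$

### 4.1 Proof Steps

The error in (6) acts as a small increase in curvature, so it fits into the usual descent argument for projected gradient methods. Lemmas 4.1 and 4.6 and Corollary 4.9 are proved in Appendix D. From now on, $M=(1+\delta)L\le2L$.

**Lemma 4.10.** *In every stage,*
$$\mathbb Ef(W^{(s+1)})\le\mathbb Ef(W^{(s)})-\frac{\mathbb E\,\Gamma_M(W^{(s)})}{4M}+\frac{3\sigma^2}{\delta Lnb}.$$

*Proof.* Write $W=W^{(s)}$, $Z=W^{(s+1)}$, $G=\nabla f(W)$ and $\hat G=\frac1n\sum_i\hat G_i$. Put $e=\frac3{2\delta L}\|\hat G-G\|^2$. By Young's inequality, every $X$ satisfies
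$$|\langle\hat G-G,X-W\rangle|\le\frac{\delta L}6\|X-W\|^2+e. \tag{8}$$
Define
$$m(X)=\langle\hat G,X-W\rangle+\frac1{2\eta}\|X-W\|^2=\frac{\|Y-X\|^2-\|Y-W\|^2}{2\eta}.$$
Since $\frac1{2\eta}=\frac L2+\frac{\delta L}6$, smoothness and (8) give $f(Z)-f(W)\le m(Z)+e$.

By Lemma 4.6, $m(Z)\le0$ always. Let $\mathcal E$ be the event (6). It has probability at least $1/2$ given $W$ and $\hat G$. On $\mathcal E$, we use $\frac\delta{8\eta}\le\frac{\delta L}6$ and (8) to obtain, for all $X\in\mathcal M_r$,
$$m(Z)\le m(X)+\frac{\delta L}6\|X-W\|^2\le\langle G,X-W\rangle+\frac M2\|X-W\|^2+e.$$
Minimizing over $X$ and combining the two cases,
$$f(Z)-f(W)\le-\mathbf 1_{\mathcal E}\frac{\Gamma_M(W)}{2M}+2e.$$
Now take expectations and use $\mathbb E\|\hat G-G\|^2\le\sigma^2/(nb)$. All expectations are finite, by induction and the lower bound on $f$ over $\mathcal M_r$. ∎

**Proof of Theorem 4.7.** The definition of $S_*$ gives
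$$\frac{16L\Delta}{S_*}\le\frac{32p\tau L\Delta}T+32\sigma\sqrt{\frac{\nu L\Delta}{\delta N}}. \tag{9}$$
If $S=0$, then $S_*<1$, and Lemma 4.1(d) gives $\Gamma_M(W^{(0)})\le4L\Delta$. So (7) follows from (9).

Let $S\ge1$. Communication takes $Sp\tau\le T/2$ rounds, and computation takes $S\nu b/K\le T/2$ rounds. Since $T/(2\nu S)\ge1$, we have $nb\ge N/(4\nu S)$. Summing Lemma 4.10 over the stages gives
$$\frac1S\sum_{s=0}^{S-1}\mathbb E\,\Gamma_M(W^{(s)})\le\frac{8L\Delta}S+\frac{24\sigma^2}{\delta nb}\le\frac{16L\Delta}{S_*}+\frac{96\nu\sigma^2S_*}{\delta N}.$$
The last term is at most $48\sigma\sqrt{\nu L\Delta/(\delta N)}$. Adding (9) proves (7). ∎

## 5 Lower Bounds

Our lower bound applies to every randomized algorithm in the model of Section 2.2. Clients may query full stochastic gradients at matrices of any rank, share randomness, and send messages of any size. The output $\hat W\in\mathcal M_r$ may depend on everything that any client has seen.

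**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Fix a connected graph with $n\ge2$ clients and diameter $D$, integers $r,K,T\ge1$, and parameters $L,\Delta>0$, $\sigma\ge0$, $\delta\in(0,1]$. There are dimensions $d_1,d_2>r$ and a start $W^{(0)}$ such that every algorithm has an instance satisfying Assumptions 4.2–4.4 with*
$$\mathbb E\,\Gamma_{(1+\delta)L}(\hat W)\ge c\min\Big\{L\Delta,\ \sigma\sqrt{\frac{L\Delta}{\delta nKT}}+\frac{L\Delta D}T\Big\}. \tag{10}$$
*If $\delta$ is replaced by $1$ on the right side, the bound holds with $W^{(0)}=0$ and $f(0)-\inf_{\mathbb R^{d_1\times d_2}}f\le\Delta$.*

The proof is in Appendix D.3. The factor $\delta^{-1/2}$ comes from the geometry of $\mathcal M_r$. Near a tie between singular values, the bending of $\mathcal M_r$ cancels all but $O(\delta L)$ of the curvature of the loss. A slope too small to detect can then produce a large gain.

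**Remark 5.2.** The threshold $M>L$ in Theorem 4.7 is exact. Definition (3) gives $\Gamma_L\ge\Gamma_{(1+\delta)L}/2$. If $\sigma>0$, choosing $\delta$ small in (10) shows that the worst-case value of $\mathbb E\,\Gamma_L(\hat W)$ is at least $cL\Delta/2$, for every algorithm and every $T$. In particular, the additional hypothesis of Corollary 4.9 cannot simply be dropped.

## 6 Conclusion

With messages of LoRA size, a decentralized network can control the full gradient up to an explicit rank obstruction, at the stochastic rate of unconstrained optimization. This requires no bound on gradients, factors or heterogeneity. The stochastic rate is optimal for every curvature in $(L,2L]$, and no uniform rate exists at curvature $L$ under the same assumptions.

## A Pipeline of the Proposed Algorithm

**Algorithm 1: `Dec-ProLoRA`, as run by client $i$.**

**Input:** $\eta,S,b,q$, common factors $B^{(0)},A^{(0)}$, and a common seed.

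For $s=0,\dots,S-1$:

1. Set $W=B^{(s)}A^{(s)}$ and draw $b$ private samples, which define $\hat G_i$.
2. Draw $\Omega$ from the seed and set $U=\operatorname{orth}([B^{(s)},\Omega])$.
3. Repeat $q$ times: set $V=\operatorname{orth}(W^\top U-\eta\operatorname{Avg}(\hat G_i^\top U))$, then $U=\operatorname{orth}(WV-\eta\operatorname{Avg}(\hat G_iV))$.
4. Factor $U[U^\top W-\eta\operatorname{Avg}(U^\top\hat G_i)]_r$ as $B^{(s+1)}A^{(s+1)}$.

**Return** the adapter whose index is drawn uniformly from $\{0,\dots,S-1\}$ using the seed.

## B Related Work

### B.1 Theoretical LoRA

Table 1 lists the closest rates. Other decentralized methods alternate between the factors [24] or pass the adapter along a random walk [25]. A weighted tangent-space metric is studied in [26]; its weight vanishes when the adapter loses rank.

**Table 1.** Leading rates for squared stationarity measures.

| Method | Network | Metric | Rate | Bounded factors assumed |
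|---|---|---|---|---|
| `Dec-LoRA` [1] | Yes | Factor gradient | $T^{-1/2}$ | Yes |
| DLoRA, DeCAF [3] | Yes | Factor gradient | $(nT)^{-1/2}$ | Yes |
| LoRA-GD [5], no noise | No | Factor gradient | $T^{-1/2}$ | No |
| LoRA-NSGDM [5] | No | Factor gradient, squared mean norm | $T^{-1/4}$ | No |
| Theorem 4.7 | Yes | $\Gamma_{2L}$ | $(nKT)^{-1/2}$ | No |

*The example in Section 4 shows that a bound on factor or tangent gradients does not imply a bound on $\Gamma_{2L}$.*

### B.2 Projected Methods and Subspace Iteration

Our outer step is singular value projection [8]. Minibatch proximal methods with an exact nonconvex proximal map are analyzed in [13], and Lemma 4.10 follows that style of argument. Deterministic methods that reach Bouligand stationary points with small SVDs are given in [27].

The closest algorithm is PSI-LoRA [9], which approximates the projected step on one machine by warm-started subspace iteration. Its inner error bound depends on the initial overlap and on $\sigma_{r+1}(Y)/\sigma_r(Y)$. Running power iteration by averaging thin products is the idea of PowerSGD [10].

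Gap-free bounds for subspace iteration appear in [14, 15], and with warm starts in [16]. Their errors scale with the trailing singular values of $Y$. The Araki–Lieb–Thirring inequality was used for Schatten-norm approximation in [17]. *To our knowledge, the bound (6), whose error is the competitor's distance from the warm start, is new.*

### B.3 Lower Bounds

Our hard instance adapts the chain and soft projection of [20], the randomly revealed link of [21], and the placement of alternate links on distant clients used in [22]. *The new step is the embedding into $\mathcal M_r$ that gives the sharp dependence on $\delta$.*

## C Bandwidth and Latency

Every message has at most $2r\max(d_1,d_2)$ entries, which is less than twice the size of a `Dec-LoRA` message.

Exact averages can be computed by the relay scheme of [11]. Fix a breadth-first spanning tree, whose diameter $\tau$ is at most $2D$. Starting from zero messages, client $i$ with input $X_i$ sends to each tree neighbor $j$
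$$m^t_{i\to j}=X_i+\sum_{l\sim i,\ l\ne j}m^{t-1}_{l\to i}.$$
By induction, this is the sum of the inputs on $i$'s side of the edge that lie within distance $t$ of $j$. After $\tau$ rounds, every client knows the total.

Let $Q$ be a symmetric doubly stochastic mixing matrix with parameter $\beta<1$, as in [1]. Then $D=O(\log(2n)/\sqrt{1-\beta})$, by the following argument of [23]. If $\beta=0$, then $D=1$. Otherwise, let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$. The matrix $\mathsf T_k(Q/\beta)/\mathsf T_k(1/\beta)$ is within $1/\mathsf T_k(1/\beta)$ of $\mathbf 1\mathbf 1^\top/n$ in spectral norm. Once $\mathsf T_k(1/\beta)>n$, all its entries are positive, so $D\le k$. Finally, $\mathsf T_k(1/\beta)\ge\frac12(1+\sqrt{2(1-\beta)})^k$.

One can also use gossip with $Q$ alone. The product of $(Q-\lambda I)/(1-\lambda)$ over the distinct eigenvalues $\lambda\ne1$ equals $\mathbf 1\mathbf 1^\top/n$. For the ring matrix of [1], this gives $\tau=\lfloor n/2\rfloor=D$.

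## D Convergence Analysis

### D.1 Properties of the Metric

**Proof of Lemma 4.1.** Let $P$ project onto a subspace of dimension at most $r$ that contains the range of $W$. Then $W-PG/M$ lies in $\mathcal M_r$ and has gain $\|PG\|^2/(2M)$. Hence
$$\|PG\|^2\le\Gamma, \tag{11}$$
and the same holds for row spaces.

(a) We have $\nabla_Af=B^\top G$ and $\nabla_Bf=GA^\top$. Apply (11) to the range of $B$ and to the row space of $A$.

(b) Write $W=\sum_{j\le r}\sigma_ju_jv_j^\top$, allowing zero singular values. Let $P$ and $P'$ project onto the spans of the $u_j$ and the $v_j$. Put $G_\perp=(I-P)G(I-P')$. By (11),
$$\|G-G_\perp\|^2\le2\Gamma,\qquad|u_r^\top Gv_r|\le\sqrt\Gamma.$$
Let $E=M\sigma_ru_rv_r^\top-G$. Then $MW-G$ is the sum of $E$ and a matrix of rank at most $r-1$. Its squared distance from $\mathcal M_r$ is therefore at most $\|E\|^2-\|E\|_2^2$. By (4),
$$\|E\|_2^2\le\Gamma+\|E\|^2-\|G\|^2=\Gamma+M^2\sigma_r^2-2M\sigma_ru_r^\top Gv_r\le(M\sigma_r+\sqrt\Gamma)^2.$$
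Since $G_\perp=-(I-P)E(I-P')$, we obtain
$$\|G_\perp\|_2\le M\sigma_r+\sqrt\Gamma. \tag{12}$$
Adding $\|G-G_\perp\|\le\sqrt{2\Gamma}$ proves (b).

(c) Let $t=\|W-X\|$. The matrix $(I-P)(W-X)(I-P')$ has rank at most $k$, so its nuclear norm is at most $\sqrt k\,t$. The Eckart–Young theorem gives $t^2\ge(r-k)\sigma_r^2$, and hence $M\sigma_r\sqrt k\le\mu t/4$. By (12),
$$f(W)-f(X)\le\langle G,W-X\rangle-\frac\mu2t^2\le(\sqrt2+\sqrt k)\sqrt\Gamma\,t-\frac\mu4t^2\le\frac{6k\Gamma}\mu.$$

(d) For every such $g$, smoothness shows that $g(W)-g(X)$ is at least the gain of $X$. Equality holds for $g(X)=\langle G,X-W\rangle+\frac M2\|X-W\|^2$. ∎

**Proof of Corollary 4.9.** A maximizer in the definition of $\Gamma_L(W)$ has nonnegative gain, so it lies within $2\|\nabla f(W)\|/L$ of $W$. Using it as a candidate for $\Gamma_M(W)$ gives
$$\Gamma_L(W)\le\Gamma_M(W)+4\delta\|\nabla f(W)\|^2.$$
Lemma 4.10 and the bound $nb\ge N/(4S)$ give
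$$\mathbb Ef(\hat W)-\inf f\le\Delta+\frac{12S^2\sigma^2}{\delta LN}\le4\Delta.$$
Smoothness then gives $\mathbb E\|\nabla f(\hat W)\|^2\le8L\Delta$. Thus $\mathbb E\,\Gamma_L(\hat W)$ is at most the right side of (7) plus $32\delta L\Delta$. Choose
$$\delta=\min\Big\{1,\ \Big(\frac{\sigma^2}{L\Delta N}\Big)^{1/3}+\Big(\frac{\tau\log(2d_1)}T\Big)^{1/2}\Big\}.$$
If $\delta<1$, all three terms are $O(\delta L\Delta)$. If $\delta=1$, the claim follows from $\Gamma_L\le\|\nabla f\|^2$. ∎

### D.2 Warm-Started Subspace Iteration

We use Araki's inequality [18]: for positive semidefinite matrices $X_1,X_2$, every $t\ge1$ and every $k$,
$$\prod_{j\le k}\sigma_j(X_1X_2)^t\le\prod_{j\le k}\sigma_j(X_1^tX_2^t).$$
For nonincreasing nonnegative sequences, domination of all partial products implies domination of all partial sums [19, Chapter II]. Therefore
$$\sum_{j\le r}\sigma_j(X_1X_2)^2\le\sum_{j\le r}\sigma_j(X_1^tX_2^t)^{2/t}. \tag{13}$$

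**Proof of Lemma 4.6.** Let $H=YY^\top$, let $P$ project onto the range of $B$, and let $\mathcal S$ be the range of $[B,\Omega]$. The final $U$ in (1) spans $\mathcal U=H^q\mathcal S$. Thus
$$\|Y-Z\|^2=\|Y\|^2-\sum_{j\le r}\sigma_j(P_{\mathcal U}Y)^2. \tag{14}$$
For $a\in[0,1]$, write $\Lambda_a=P+a(I-P)$. Put $\alpha=1/(8r^2\sqrt{d_1})$.

*Step 1: the effect of the iteration.* We claim that
$$\sigma_j(P_{\mathcal U}Y)^2\ge\sigma_j(H^qP_{\mathcal S})^{1/q}. \tag{15}$$
Let $t=\sigma_j(H^qP_{\mathcal S})$, and assume $t>0$. On some $j$-dimensional subspace of $\mathcal S$ we have $\|H^qz\|\ge t\|z\|$. Its image under $H^q$ is a $j$-dimensional subspace of $\mathcal U$. For a unit vector $z$ in the first subspace and $x=H^qz$, Jensen's inequality gives
$$\frac{\|Y^\top x\|^2}{\|x\|^2}=\frac{z^\top H^{2q+1}z}{z^\top H^{2q}z}\ge(z^\top H^{2q}z)^{1/(2q)}\ge t^{1/q}.$$
The min-max principle proves (15).

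*Step 2: the effect of the random directions.* Consider the inequalities
$$\sigma_j(H^qP_{\mathcal S})\ge\sigma_j(H^q\Lambda_a)\qquad(j\le r). \tag{16}$$
They always hold for $a=0$, since $P_{\mathcal S}\succeq P$. We show that they hold for $a=\alpha$ with probability at least $1/2$.

Let $\mathcal V$ be spanned by $r$ leading left singular vectors of $H^q\Lambda_\alpha$. Choose $O\in\mathbb R^{d_1\times r}$ with orthonormal columns whose range contains $(I-P)H^q\mathcal V$. These choices do not depend on $\Omega$, so $\Omega^\top O$ is an $r\times r$ standard Gaussian matrix.

The distance from each of its columns to the span of the others is distributed as $|\mathcal N(0,1)|$. By a union bound, all $r$ distances exceed $1/(4r)$ with probability at least $3/4$. Every unit vector has a coordinate of magnitude at least $r^{-1/2}$, so in that case $\sigma_r(\Omega^\top O)\ge1/(4r^{3/2})$. By Markov's inequality, $\|\Omega\|\le2\sqrt{d_1r}$ with probability at least $3/4$.

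On both events, every $w$ in the range of $O$ satisfies
$$\|P_{\mathcal S}w\|\ge\frac{\|\Omega^\top w\|}{\|\Omega\|_2}\ge\alpha\|w\|.$$
Hence, for every $y\in\mathcal V$,
$$\|P_{\mathcal S}H^qy\|^2=\|PH^qy\|^2+\|P_{\mathcal S}(I-P)H^qy\|^2\ge\|\Lambda_\alpha H^qy\|^2.$$
The min-max principle now gives (16).

*Step 3: removing the power.* Suppose (16) holds for $a$, and put $\gamma=a^{1/(2q)}$. Apply (13) with $X_1=H^{1/2}$, $X_2=\Lambda_\gamma$ and $t=2q$. Together with (15) and (16), this gives
$$\sum_{j\le r}\sigma_j(P_{\mathcal U}Y)^2\ge\sum_{j\le r}\sigma_j(\Lambda_\gamma Y)^2=\max_{X'\in\mathcal M_r}\big\{2\langle X',\Lambda_\gamma Y\rangle-\|X'\|^2\big\}. \tag{17}$$

*Step 4: choosing the competitor.* For $a=0$, take $X'=W$. Since $PW=W$, (14) and (17) give $\|Y-Z\|\le\|Y-W\|$.

For $a=\alpha$ and any $X\in\mathcal M_r$, take $X'=\Lambda_\gamma^{-1}X$. This gives
$$\|Y-Z\|^2\le\|Y-X\|^2+(\alpha^{-1/q}-1)\|(I-P)X\|^2.$$
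Here $(I-P)X=(I-P)(X-W)$. By (5), $\alpha^{-1/q}\le e^{\delta/5}\le1+\delta/4$. This proves (6). ∎

### D.3 Proof of the Lower Bound

We build a chain of $J$ links, show that its last direction stays hidden, and then embed it into $\mathcal M_r$.

Fix a smooth nondecreasing $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Let $\phi(z)=4\arctan z+2\pi$. Then $\phi$ and $\phi'$ are positive, and $\phi'\ge2$ on $[-1,1]$. The partial derivatives of $\sum_{j=1}^J\psi(z_{j-1})\phi(z_j)$ are bounded by an absolute constant $c_0$. Put $R_0=c_0\sqrt J+1$.

Fix a smooth concave function $\chi$ on $[0,\infty)$ that is the identity on $[0,1]$ and constant on $[2,\infty)$. Define
$$\rho(x)=R_0\,\chi(\|x\|/R_0)\,\frac x{\|x\|},\qquad\rho(0)=0.$$
This map is the identity on the ball of radius $R_0$, and $\|\rho\|\le2R_0$. In every dimension, its Jacobian has spectral norm at most $1$ and is $O(1/R_0)$-Lipschitz.

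Let $m=Jk$, and split $\mathbb R^m$ into $J$ blocks of length $k$. Let $v_j$ have independent uniform entries $\pm k^{-1/2}$ on block $j$, and zeros elsewhere. The $v_j$ are independent and orthonormal. Set $z_0=1$ and
$$z_j(x)=\langle v_j,\rho(x)\rangle,\qquad\ell_j(x)=\psi(z_{j-1}(x))\,\phi(z_j(x)),\qquad h=\sum_{j=1}^J\ell_j.$$
Note that $\nabla\ell_j(x)=0$ whenever $z_{j-1}(x)\le1/2$.

**Lemma D.1.** *There is an absolute $C\ge1$ such that $0\le h\le CJ$, $\|\nabla\ell_j\|\le C$, and $h$ is $C$-smooth. Moreover, $\|\nabla h\|\le R_0-1$, and $z_J(x)\le1/2$ implies $\|x-\nabla h(x)\|\ge1$.*

*Proof.* In the variables $z$, the chain has gradient norm at most $c_0\sqrt J$ and a tridiagonal Hessian with bounded entries. The chain rule and the properties of $\rho$ give all the upper bounds.

If $\|x\|\ge R_0$, the last claim follows from $\|\nabla h\|\le R_0-1$. Otherwise $\rho$ is the identity near $x$. Let $j$ be the first index with $z_j<1$. Then $\psi(z_{j-1})=1$, and the next link, if there is one, is nondecreasing in $z_j$. Therefore
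$$\langle v_j,x-\nabla h(x)\rangle\le z_j-\phi'(z_j)\le-1,$$
both when $z_j\in[-1,1)$ and when $z_j<-1$. ∎

Let $\iota(x)=\max\{0\le j\le J:z_j(x)>1/2\}$, and put $\ell_{J+1}=0$. For $\xi\sim\operatorname{Bernoulli}(\theta)$, the vector
$$\sum_{j=1}^{\iota(x)}\nabla\ell_j(x)+\frac\xi\theta\nabla\ell_{\iota(x)+1}(x) \tag{18}$$
has mean $\nabla h(x)$ and variance at most $(1/\theta-1)C^2$.

**Lemma D.2.** *Let $k$ be large enough in terms of $J$ and $N$. In each of the following settings, the output $\hat x$ of any $T$-round algorithm satisfies $z_J(\hat x)\le1/2$ with probability at least $1/2$.*

*(i) Every client has the oracle (18), with $\theta=\min\{1,J/(4N)\}$.*

*(ii) $J\ge T/D+1$, and two clients at distance $D$ have exact gradient oracles for the sum of the odd links and the sum of the even links, respectively. No other oracle depends on the $v_j$.*

*Proof.* Fix the algorithm's seed. If $x$ is independent of $v_j$, Hoeffding's inequality gives
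$$\Pr\big(z_j(x)>1/2\big)\le e^{-k/(32R_0^2)}\le\frac1{4J(N+1)} \tag{19}$$
for large $k$.

(i) Add dummy calls so that there are exactly $N$. Order them by round, client and local step, and treat the output as query $N+1$. Let $c_u$ count the successes among the first $u$ coins.

Consider a modified run in which call $u$ computes $\iota$ using only indices $j\le c_{u-1}$. Condition on the coins. By induction, the first $u$ answers depend only on those $v_j$ with $j\le c_u$. So query $u$ is independent of every $v_j$ with $j>c_{u-1}$.

By (19), with probability at least $3/4$, every query $u$ has $z_j\le1/2$ for all $j>c_{u-1}$. On this event the modified and true runs coincide. Markov's inequality gives $\Pr(c_N\ge J)\le1/4$, and the claim follows.

(ii) Consider a modified run that omits $\ell_j$ from all answers in rounds $t\le(j-1)D$. Through round $jD$, the vector $v_j$ enters only through $\ell_j$, and first does so in round $(j-1)D+1$. Information crosses one edge per round. Hence the queries made through round $jD$ by the owner of $\ell_{j+1}$ are independent of $v_j$. Since $(J-1)D\ge T$, the output is independent of $v_J$.

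By (19), with probability at least $3/4$, all these queries have $z_j\le1/2$ and the output has $z_J\le1/2$. Every omitted gradient is then zero, so the two runs coincide. ∎

**Lemma D.3.** *Let $m>r$, and consider either of the choices*

*(A) $\kappa=L/(2C)$, with $\delta\in(0,1]$;*

*(B) $\kappa=\delta L/C$, with $\delta\in(0,1/6]$.*

*Define $\lambda>0$ by $\kappa\lambda^2=\Delta/(CJ)$. There are a start $W^{(0)}\in\mathcal M_r$, a linear map $x(\cdot)$ of norm $1$, and a function $F$, none depending on the $v_j$, such that*
$$f(W)=F(W)-\kappa\lambda^2h(x(W)/\lambda) \tag{20}$$
*satisfies Assumption 4.2, and*
$$\Gamma_M(W)\ge\frac{L\Delta}{12C^2J}\qquad\text{for all }W\in\mathcal M_r\text{ with }z_J(x(W)/\lambda)\le\tfrac12. \tag{21}$$
*In case (A), $W^{(0)}=0$ and $f(0)-\inf_{\mathbb R^{d_1\times d_2}}f\le\Delta$.*

*Proof.* The subtracted term in (20) takes values in $[0,\Delta]$ and is $C\kappa$-smooth. The bound on the initial suboptimality therefore holds on any set over which $W^{(0)}$ minimizes $F$. Below, $W$ is as in (21) and $x=x(W)$.

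*Case (A).* Take $d_1=m$, $d_2=r+1$ and $x(W)=We_1$. With $W'=W-xe_1^\top$, let
$$F(W)=\frac\kappa2\|x\|^2+\frac L2\|W'\|^2.$$
The origin minimizes $F$. The function $f$ is $L$-smooth because $\kappa+C\kappa\le L$.

Let $w=\nabla f(W)e_1$. Lemma D.1 gives $\|w\|\ge\kappa\lambda$. The matrix $(x-w/M)e_1^\top$ lies in $\mathcal M_r$ and has gain
$$\frac{\|w\|^2}{2M}+\Big(L-\frac M2\Big)\|W'\|^2\ge\frac{\|w\|^2}{2M}.$$
Hence $\Gamma_M(W)\ge\kappa^2\lambda^2=L\Delta/(2C^2J)$.

*Case (B): construction.* Take $d_1=d_2=r+m$ and $W^{(0)}=\operatorname{diag}(RI_r,0)$, where $R$ will be chosen last. Write $E=W-W^{(0)}$ in blocks, with $E_{11}$ of size $r\times r$. Put
$$x(W)=\frac{(W_{21}+W_{12}^\top)e_1}{\sqrt2},\qquad L'=(1-\delta)L,\qquad\kappa_1=4\delta L,\qquad\omega=1-\frac{\kappa_1}{L'}\in(0,1),$$
$$g(W)=\frac{L'}2\big(\|E\|^2-2\omega R\operatorname{tr}E_{22}\big).$$
Since $W^{(0)}$ is a best rank-$r$ approximation of $RI$, we have $\|E\|^2\ge2R\operatorname{tr}E_{22}$ on $\mathcal M_r$. Consequently,
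$$g(W)\ge\frac{\kappa_1}2\|E\|^2\qquad(W\in\mathcal M_r). \tag{22}$$

Let $\mathcal B\subset\mathbb R^m$ be the centered ball of radius $\lambda R_0$. Let $u(x)=\frac12\|x\|^2-\frac12\operatorname{dist}(x,\mathcal B)^2$. This function is convex and $1$-smooth, and its gradient is the projection onto $\mathcal B$. Define
$$F(W)=g(W)-(\kappa_1-\kappa)\,u(x(W)).$$
The curvature of $F$ lies between $L'-\kappa_1>0$ and $L'$. Since $L'+C\kappa=L$, the function $f$ is $L$-smooth. By (22) and $\|x\|\le\|E\|$, we have $F\ge0=F(W^{(0)})$ on $\mathcal M_r$. So Assumption 4.2 holds.

Write $f(W)=g(W)-\Phi(x(W))$, where
$$\Phi(x)=(\kappa_1-\kappa)u(x)+\kappa\lambda^2h(x/\lambda).$$
Then $\|\nabla\Phi\|\le\kappa_1\lambda R_0$. The vector $w=\kappa_1x-\nabla\Phi(x)$ satisfies
$$\|w\|\ge\kappa\lambda. \tag{23}$$
For $x\in\mathcal B$, this is Lemma D.1. For $x\notin\mathcal B$, we have $\|w\|\ge\kappa\|x\|-\kappa\lambda(R_0-1)\ge\kappa\lambda$.

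The quadratic $g$ has Hessian $L'I$, and $M-L'=2\delta L$. The gain of any $X$ therefore equals
$$g(W)-g(X)-\delta L\|X-W\|^2+\langle\nabla\Phi(x),x(X)-x\rangle. \tag{24}$$

*Case (B): points far from the start.* By (22) and (24), the gain of $X=W^{(0)}$ is at least
$$\delta L\|E\|^2-\kappa_1\lambda R_0\|E\|.$$
This exceeds $\Delta$ whenever $\|E\|\ge R_1$, for some $R_1$ independent of $R$ and the $v_j$. So (21) holds at these points.

*Case (B): points near the start.* Let $\|E\|\le R_1$ and $R>R_1$. Then $RI+E_{11}$ is invertible, and the rank constraint is equivalent to
$$E_{22}=E_{21}(RI+E_{11})^{-1}E_{12}. \tag{25}$$
Let $R\to\infty$. Uniformly over bounded $E_{11},E_{12},E_{21}$, equation (25) gives $E_{22}=o(1)$ and
$$g(W)=\frac{L'}2\big(\|E_{11}\|^2+\|E_{12}\|^2+\|E_{21}\|^2-2\omega\langle E_{21},E_{12}^\top\rangle\big)+o(1).$$

Take $y=-\frac{\kappa\lambda}{6\delta L}\frac w{\|w\|}$. Form $X\in\mathcal M_r$ by adding $ye_1^\top/\sqrt2$ to both $E_{21}$ and $E_{12}^\top$, keeping $E_{11}$, and recomputing the last block from (25). Then $x(X)=x+y$, and
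$$\|X-W\|^2=\|y\|^2+o(1),\qquad g(X)-g(W)=\kappa_1\langle x,y\rangle+\frac{\kappa_1}2\|y\|^2+o(1).$$
By (23) and (24), the gain of $X$ is
$$-\langle w,y\rangle-3\delta L\|y\|^2+o(1)\ge\frac{\kappa^2\lambda^2}{12\delta L}+o(1)=\frac\Delta{12C^2J}+o(1).$$
The error is uniform in $W$ and the $v_j$, because $\|E\|\le R_1$ and $\|y\|$ is fixed. Choose $R$ so large that the gain is at least $\Delta/(24C^2J)$. Multiplying by $2M\ge2L$ proves (21). ∎

**Proof of Theorem 5.1.** The function $F$ does not depend on the $v_j$. An algorithm for (20) thus yields an algorithm as in Lemma D.2, with queries $x(W)/\lambda$. In either setting of that lemma, (21) and averaging over the $v_j$ give a fixed instance with
$$\mathbb E\,\Gamma_M(\hat W)\ge\frac{L\Delta}{24C^2J}. \tag{26}$$

*The stochastic term.* Assume $\sigma>0$. Let every $f_i$ equal $f$, and estimate $\nabla h$ by (18), with
$$J=\big\lceil2\sqrt{C\kappa\Delta N}/\sigma\big\rceil,\qquad\theta=\min\{1,J/(4N)\}.$$
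The variance of the resulting estimator of $\nabla f$ is at most
$$(1/\theta-1)C^2\kappa^2\lambda^2\le\frac{4C\kappa\Delta N}{J^2}\le\sigma^2.$$
In case (B), $C\kappa=\delta L$. Then (26) is at least a constant times $\min\{L\Delta,\sigma\sqrt{L\Delta/(\delta N)}\}$. In case (A), we get the same bound with $\delta$ replaced by $1$, which suffices when $\delta>1/6$.

*The network term.* Use case (A) with exact gradients and $J=\lceil T/D\rceil+1$. Give every client the loss $F$, and choose two clients at distance $D$. Subtract $n\kappa\lambda^2\sum_{j\text{ odd}}\ell_j(x(W)/\lambda)$ from the loss of one, and the corresponding even sum from the loss of the other. The average loss is (20). By Lemma D.2(ii), the bound (26) holds, and it is at least a constant times $\min\{L\Delta,L\Delta D/T\}$.

Taking the larger of the two bounds proves (10). Using only case (A) proves the last sentence of the theorem. ∎

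## E Limitations

Theorem 4.7 concerns a new algorithm, not the unmodified `Dec-LoRA` update, and it uses exact averages on a fixed graph. Its optimal stochastic term requires one dense local buffer. The replayed version keeps LoRA-size optimizer memory but loses a factor $\sqrt p$ in that term. We do not know whether the factor $\log(2d_1)/\delta$ in the network term is necessary for thin messages.

The lower bounds hold in high dimension and for the class defined by Assumptions 4.2–4.4. The sharp dependence on small $\delta$ uses a nonzero start and measures $\Delta$ over $\mathcal M_r$. In the network instance the average loss is $L$-smooth, but two local losses are only $O(nL)$-smooth. Whether the exponent $1/3$ in Corollary 4.9 is optimal remains open. We report no experiments.
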